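# A Short Proof of the Characterization of List Language Identification in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In list language identification in the limit, a learner reads an enumeration of an unknown language and names $k$ candidates after each example. From some point on, the true language must always be among them. Charikar, Pabbaraju and Tewari proved that a countable collection can be learned in this way exactly when it satisfies a recursive tell-tale condition, the $k$-Angluin condition.

We give a short, self-contained proof. For sufficiency, we sort the languages by the least level at which the condition holds and make one guess per level. For necessity, a single induction shows that if the condition fails, then every successful learner names $k+1$ different languages on some finite input. Their decomposition theorem and their exponential rate follow at once. We also obtain their impossibility result for statistical rates from a direct reduction that uses only counting and a union bound.

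## 1 Introduction

Gold [Gol67] modeled language learning as an infinite game. The strings of a target language, chosen from a known countable collection, are revealed in an arbitrary order. After each string the learner guesses the target, and it wins if only finitely many of its guesses are wrong. Gold showed that the learner cannot win even for the regular languages. Angluin [Ang80] found the exact requirement: each language $L$ must have a finite subset, called a *tell-tale*, that lies in no proper sublanguage of $L$ in the collection.

Prompted by the positive results on language generation [KM24], Charikar, Pabbaraju and Tewari [CPT25] asked what changes when the learner may offer $k$ guesses at a time. Their answer is a version of Angluin's condition with $k$ nested levels of tell-tales. Their proof follows this nesting on both sides, with a recursive learner and an adversary that moves up and down a chain of languages. In this paper we show that neither construction is needed.

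### 1.1 Main Results

The three theorems below are due to [CPT25]; our contribution is the proofs. Definitions appear in Sections 3 and 4. Throughout, $k\ge 1$ and $\mathcal C$ is a countable collection of non-empty languages, which may be finite or infinite.

**Theorem 1 (Characterization).** *$\mathcal C$ is $k$-list identifiable in the limit if and only if it satisfies the $k$-Angluin condition.*

The whole proof is in Sections 5 and 6, and it uses no outside result, not even Angluin's theorem. It also exhibits the decomposition required by the next theorem.

**Theorem 2 (Stratification).** *$\mathcal C$ is $k$-list identifiable in the limit if and only if it is a union of $k$ collections, each identifiable in the limit with a single guess.*

The last theorem concerns examples drawn independently from a distribution whose support is the target.

**Theorem 3 (Statistical Rates).**

1. *If $\mathcal C$ is not $k$-list identifiable in the limit, then it cannot be $k$-list identified at any rate that tends to zero.*
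2. *If $\mathcal C$ is $k$-list identifiable in the limit, then it can be $k$-list identified at an exponential rate.*
3. *No faster rate is possible, provided some $k+1$ distinct languages of $\mathcal C$ share a string.*

The proviso in part 3 is also made in [CPT25]. When it fails, the learner can list every language containing the first example and never err.

The table summarizes what the new proofs replace. All comparisons refer to the November 2025 arXiv version of [CPT25].

| Step | In [CPT25] | Here |
|---|---|---|
| Sufficiency | Recursive algorithm whose $k$ calls are shown to stabilize in turn | One guess per rank, with no interaction between guesses |
| Necessity | Backtracking adversary, three invariants, and a $\liminf$ of chain lengths | One induction |
| Stratification | Separate peeling construction | The languages of each rank |
| No rate | Computation trees, two equivalence theorems, boosting, Hoeffding's inequality, and Borel–Cantelli | One reduction |

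### 1.2 Other Related Work

**Language identification in the limit.** Each of our $k$ guesses follows Angluin's rule [Ang80]. Building an enumeration by alternating detours with the next string of the language goes back to Gold [Gol67] and to the locking-sequence lemma of Blum and Blum [BB75]. One could prove necessity by adapting that lemma to lists and then locking $k+1$ nested languages in turn. Our induction uses the same extension step, but needs no separate lemma about locking.

**List identification.** The proof in [CPT25] is the only earlier proof of Theorem 1 that we know. The idea of overfilling a list with a chain of $k+1$ languages is theirs. They also note that a language's lowest-level tell-tale serves at all higher levels, and that a decomposition yields a learner made of $k$ single-guess learners. Such teams of learners were introduced by Smith [Smi82]. Mehrotra, Saberi, Velegkas and Yi [MSVY26] characterize a different, non-uniform version of list identification.

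**Ranks.** Ranking hypotheses by iterated derived sets has been used to study mind changes [Aps94, LS06] and, by Kleinberg and Wei [KW25], language generation. Our rank is of this kind; see the remark in Section 4.

**Statistical rates.** The case $k=1$ of Theorem 3 is due to Kalavasis, Mehrotra and Velegkas [KMV25]. Our reduction borrows two devices that also appear in [CPT25]. One is Angluin's geometric weighting of an enumeration [Ang88]. The other is voting over random choices, as in Pitt's work [Pit89].

## 2 Overview of Techniques

We illustrate both directions on an example from [CPT25], the collection $\{\mathbb Z\setminus F:|F|\le 2\}$.

**Upper bound.** Split the collection according to whether $|F|$ is $2$, $1$ or $0$. Within each part no language contains another, so one guess per part suffices. In general, the part of a language is its *rank*, the least level at which it satisfies the recursive condition. Minimality is what makes its tell-tale an ordinary tell-tale among the languages of the same rank.

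**Lower bound.** We assume that the learner succeeds and look for one finite input on which its list is long. Any finite input from $\mathbb Z\setminus\{a\}$ can be continued inside some $\mathbb Z\setminus\{a,b\}$ until the learner names that language. Call this continuation a detour. Alternating detours with the strings of $\mathbb Z\setminus\{a\}$ gives an enumeration of $\mathbb Z\setminus\{a\}$. So at the end of some detour the learner names $\mathbb Z\setminus\{a\}$ as well, and we stop there.

We now have a longer kind of detour, which ends with two proper subsets of $\mathbb Z$ on the list. Alternating these with the strings of $\mathbb Z$ puts three languages on the list. Since every detour is finite, we never have to work out which language an infinite backtracking process ends up enumerating.

**Statistical rates.** Given a prefix of a worst-case enumeration, we resample from it and keep the languages that the statistical learner names with probability above $k/(k+1)$. We compare the two models at each fixed time, so almost-sure convergence never enters.

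**Roadmap.** Sections 3 and 4 give the definitions. Sections 5 and 6 prove Theorem 1, Section 7 proves Theorem 2, and Section 8 proves Theorem 3.

## 3 Preliminaries

Fix a collection $\mathcal C=(L_1,L_2,\dots)$ of non-empty subsets of a countable universe $U$. A language may occur at several indices. An *enumeration* of $L$ is an infinite sequence whose set of terms is exactly $L$, with repetitions allowed. We write $\mathrm{Seq}(L)$ for the set of finite sequences of strings from $L$.

**Definition 1 (List Identification in the Limit).** A *list identifier* $\mathcal A$ maps each $\sigma\in\mathrm{Seq}(U)$ to a finite set $\mathcal A(\sigma)$ of languages from $\mathcal C$. It is a *$k$-list identifier* if $|\mathcal A(\sigma)|\le k$ for all $\sigma$. It *identifies $\mathcal C$ in the limit* if, for every $K\in\mathcal C$ and every enumeration $x_1,x_2,\dots$ of $K$, we have $K\in\mathcal A(x_1,\dots,x_t)$ for all large $t$. We call $\mathcal C$ *$k$-list identifiable in the limit* if some $k$-list identifier does so.

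In [CPT25] the output is a $k$-tuple of indices, and any index of the target counts as correct. This is equivalent: replace a tuple by the set of languages it names, or choose indices for a set and pad arbitrarily. As in [CPT25], identifiers need not be computable.

**Definition 2 (Rates).** A distribution $\mathcal D$ is *valid* for $K$ if its support is exactly $K$. The error of $\mathcal A$ at time $t$ is

$$
\mathrm{err}_t(\mathcal A,K,\mathcal D)=\Pr_{X_1,\dots,X_t\sim\mathcal D^t}\big[K\notin\mathcal A(X_1,\dots,X_t)\big].
$$

We say that $\mathcal A$ *achieves rate $R$* if, for every $K\in\mathcal C$ and every $\mathcal D$ valid for $K$, there are $c_1,c_2>0$ with $\mathrm{err}_t(\mathcal A,K,\mathcal D)\le c_1R(c_2t)$ for all $t\ge1$.

## 4 The $k$-Angluin Condition

**Definition 3 ([CPT25]).** For $L\in\mathcal C$, let $\Psi(L,0)$ be false. For $j\ge1$, let $\Psi(L,j)$ be the statement

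$$
\text{there is a finite } T\subseteq L \text{ such that every } L'\in\mathcal C \text{ with } T\subseteq L'\subsetneq L \text{ satisfies } \Psi(L',j-1).
$$

The collection satisfies the *$k$-Angluin condition* if $\Psi(L,k)$ holds for every $L\in\mathcal C$.

Thus $\Psi(L,1)$ says that no such $L'$ exists, which is the base predicate of [CPT25] and Angluin's original requirement.

**Remark (not used below).** Kleinberg and Wei [KW25] topologize a collection using the basic open sets $\{L'\in\mathcal C:T\subseteq L'\subseteq L\}$, with $T$ finite. In these terms, $\Psi(L,j)$ fails exactly when $L$ lies in the $j$-th derived set of $\mathcal C$. The rank in the next section is therefore one more than the Cantor–Bendixson rank.

## 5 Upper Bound

Suppose that $\mathcal C$ satisfies the $k$-Angluin condition. Define the *rank* $r(L)\in\{1,\dots,k\}$ to be the least $j$ for which $\Psi(L,j)$ holds. Fix a finite $T_L\subseteq L$ witnessing $\Psi(L,r(L))$. By Definition 3, for all $K,L\in\mathcal C$,

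$$
T_L\subseteq K\subsetneq L\quad\Longrightarrow\quad r(K)<r(L). \tag{1}
$$

> **Algorithm 1.** Let $S$ be the set of strings seen so far. For each $j\in\{1,\dots,k\}$, guess number $j$ is the first language $L$ in $\mathcal C$ that has rank $j$ and satisfies $T_L\subseteq S\subseteq L$, if there is one.

**Theorem 4 (Upper Bound).** *Every $K\in\mathcal C$ has a finite subset $W$ such that guess number $r(K)$ equals $K$ whenever $W\subseteq S\subseteq K$. In particular, Algorithm 1 is a $k$-list identifier that identifies $\mathcal C$ in the limit.*

*Proof.* Let $W$ consist of $T_K$ together with one string of $K\setminus L$ for each language $L\not\supseteq K$ that precedes the first occurrence of $K$. Suppose that $W\subseteq S\subseteq K$.

Then $K$ passes the test $T_K\subseteq S\subseteq K$. If an earlier language $L\ne K$ passes its test, then $W\subseteq L$, so $K\subsetneq L$ by the choice of $W$. Also $T_L\subseteq S\subseteq K$, so $r(K)<r(L)$ by (1). Hence $K$ is the first language of its rank to pass.

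Finally, every enumeration of $K$ reveals all of $W$ in finite time. ∎

## 6 Lower Bound

The following lemma makes no assumption about the size of the lists.

**Lemma 5 (Long Lists).** *Suppose that $\mathcal A$ identifies $\mathcal C$ in the limit. Let $L\in\mathcal C$ and $j\ge0$ be such that $\Psi(L,j)$ fails. Then every $\sigma\in\mathrm{Seq}(L)$ extends to some $\tau\in\mathrm{Seq}(L)$ for which $\mathcal A(\tau)$ contains at least $j+1$ distinct subsets of $L$.*

*Proof.* We induct on $j$. Fix an enumeration $y_1,y_2,\dots$ of $L$. For $j=0$, take any sufficiently long prefix of the enumeration $\sigma y_1y_2\cdots$; its list contains $L$.

For $j\ge1$, put $\sigma_0=\sigma$ and define $\sigma_1,\sigma_2,\ldots\in\mathrm{Seq}(L)$ as follows. Since $\Psi(L,j)$ fails, the finitely many strings of $\sigma_{n-1}y_n$ lie in some $L'\in\mathcal C$ such that $L'\subsetneq L$ and $\Psi(L',j-1)$ fails. By induction, $\sigma_{n-1}y_n$ extends to some $\sigma_n\in\mathrm{Seq}(L')$ whose list contains $j$ distinct subsets of $L'$. These are *proper* subsets of $L$.

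The $\sigma_n$ are longer and longer prefixes of one infinite sequence. That sequence stays in $L$ and includes every $y_n$, so it enumerates $L$. Hence, for large $n$, the list $\mathcal A(\sigma_n)$ also contains $L$ itself. Take $\tau=\sigma_n$. ∎

**Theorem 6 (Lower Bound).** *If $\mathcal C$ violates the $k$-Angluin condition, then it is not $k$-list identifiable in the limit.*

*Proof.* Some $\Psi(L,k)$ fails. By Lemma 5 with $\sigma$ empty, any list identifier that identifies $\mathcal C$ in the limit outputs at least $k+1$ languages on some input. ∎

Theorems 4 and 6 together prove Theorem 1.

## 7 Stratification of $k$-list Identifiable Collections

*Proof of Theorem 2.* If $\mathcal C$ is a union of $k$ identifiable collections, run their identifiers side by side.

Conversely, let $\mathcal C$ be $k$-list identifiable. It satisfies the $k$-Angluin condition by Theorem 6, so it is the union of the collections $\mathcal C_j=\{L\in\mathcal C:r(L)=j\}$ for $1\le j\le k$. Some of these may be empty. Guess number $j$ of Algorithm 1 names only members of $\mathcal C_j$, and it identifies $\mathcal C_j$ in the limit by Theorem 4. ∎

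## 8 List Identification Rates

The three subsections prove the three parts of Theorem 3 in order.

### 8.1 Condition Not Satisfied $\implies$ No Rate

We prove the quantitative form given in [CPT25], with the same constant.

**Theorem 7.** *If $\mathcal C$ is not $k$-list identifiable in the limit, then for every $k$-list identifier $\mathcal A$ there are $K\in\mathcal C$ and $\mathcal D$ valid for $K$ such that*

$$
\limsup_{t\to\infty}\ \mathrm{err}_t(\mathcal A,K,\mathcal D)\ge\frac1{k+1}.
$$

*Proof.* Suppose that for some $\mathcal A$, this $\limsup$ is below $\frac1{k+1}$ for every $K$ and every valid $\mathcal D$. We construct a $k$-list identifier $\mathcal B$ that identifies $\mathcal C$ in the limit.

Let $I_1,I_2,\dots$ be independent, with $\Pr[I_s=i]=2^{-i}$ for $i\ge1$. On input $x_1,\dots,x_t$, set

$$
q_t(L)=\Pr\big[\,I_1,\dots,I_t\le t\ \text{ and }\ L\in\mathcal A(x_{I_1},\dots,x_{I_t})\,\big].
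$$

This number is determined by the input. Let $\mathcal B$ output the languages with $q_t(L)>\frac{k}{k+1}$. Since $\mathcal A$ names at most $k$ languages, the sum of $q_t(L)$ over distinct languages is at most $k$. Hence at most $k$ languages exceed the threshold.

Now let $x_1,x_2,\dots$ enumerate some $K\in\mathcal C$. The strings $x_{I_1},x_{I_2},\dots$ are independent draws from the distribution $\mathcal D(x)=\sum_{i:\,x_i=x}2^{-i}$, which is valid for $K$. Since $\Pr[I_s>t]=2^{-t}$, a union bound gives

$$
q_t(K)\ge 1-\mathrm{err}_t(\mathcal A,K,\mathcal D)-t\,2^{-t}.
$$

The right side exceeds $\frac k{k+1}$ for all large $t$. So $\mathcal B$ identifies $\mathcal C$ in the limit, a contradiction. ∎

### 8.2 Condition Satisfied $\implies$ Exponential Rate

**Theorem 8.** *If $\mathcal C$ is $k$-list identifiable in the limit, then Algorithm 1 achieves the rate $R(t)=e^{-t}$.*

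*Proof.* The algorithm is defined, by Theorem 6. Fix $K$ and a valid $\mathcal D$. Take $W$ from Theorem 4, adding a string of $K$ if $W$ is empty, and let $p=\min_{w\in W}\mathcal D(w)>0$. The algorithm errs only if the sample misses a string of $W$. This has probability at most $|W|(1-p)^t\le|W|e^{-pt}$. ∎

### 8.3 Exponential Rate Best Possible

For completeness we include the argument of [CPT25], which is already short.

**Theorem 9.** *Suppose that $k+1$ distinct languages of $\mathcal C$ share a string $x$. Then for every $k$-list identifier $\mathcal A$ there are $K\in\mathcal C$ and $\mathcal D$ valid for $K$ such that $\mathrm{err}_t(\mathcal A,K,\mathcal D)\ge2^{-t}$ for infinitely many $t$.*

*Proof.* On the input consisting of $t$ copies of $x$, the list omits one of these $k+1$ languages. One of them, $K$, is omitted for infinitely many $t$. Choose $\mathcal D$ valid for $K$ with $\mathcal D(x)\ge\frac12$. That input then has probability at least $2^{-t}$. ∎

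## References

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control* 45(2):117–135, 1980.

[Ang88] D. Angluin. Identifying languages from stochastic examples. Technical report, Yale University, 1988.

[Aps94] K. Apsītis. Derived sets and inductive inference. *Algorithmic Learning Theory*, pp. 26–39, 1994.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28(2):125–155, 1975.

[CPT25] M. Charikar, C. Pabbaraju and A. Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025. Also in *COLT 2026*, PMLR 336:1022–1053.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control* 10(5):447–474, 1967.

[KM24] J. Kleinberg and S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024.

[KMV25] A. Kalavasis, A. Mehrotra and G. Velegkas. On the limits of language generation: Trade-offs between hallucination and mode collapse. *STOC*, 2025. arXiv:2411.09642.

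[KW25] J. Kleinberg and F. Wei. Density measures for language generation. arXiv:2504.14370, 2025.

[LS06] W. Luo and O. Schulte. Mind change efficient learning. *Information and Computation* 204(6):989–1011, 2006.

[MSVY26] A. Mehrotra, A. Saberi, G. Velegkas and C. Yi. Non-uniform language identification in the limit. arXiv:2612.23785, 2026.

[Pit89] L. Pitt. Probabilistic inductive inference. *Journal of the ACM* 36(2):383–433, 1989.

[Smi82] C. H. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM* 29(4):1144–1165, 1982.
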